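\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hom}{\operatorname{Hom}_G}
\newcommand{\Hompl}{\operatorname{Hom}^{\mathrm{pl}}_G}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Piecewise linear equivariant maps: a short proof]
{A Short Proof of the Structure Theorem for Piecewise Linear Equivariant Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In connection with equivariant neural networks, Aiello proved that a
piecewise linear equivariant map between representations of a compact group
is the direct sum of a linear map and a map between the subspaces fixed by
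the identity component. We give a short, self-contained proof of this
theorem. The idea is that a generic line in any direction orthogonal to the
fixed subspace avoids all the points where the map fails to be locally
affine.
\end{abstract}

\maketitle

\section*{Introduction}

A feed-forward neural network with activation function
$\operatorname{ReLU}(x)=\max\{0,x\}$ computes a piecewise linear map. If the
network has to respect a symmetry of the data, then its input and output
spaces carry representations of a group $G$, and this map must be
equivariant. A description of all piecewise linear equivariant maps thus
sets a limit on what such a network can compute, whatever its width and
depth.

For activations applied coordinate by coordinate, the constraints coming
from equivariance were determined by Pacini--Dong--Lepri--Santin
\cite{PDLS24}. General piecewise linear maps were considered by
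Gibson--Tubbenhauer--Williamson \cite{GTW25} in the case of finite groups.
They showed that an irreducible real representation $L$ has a non-zero
piecewise linear equivariant map to another one, $K$, exactly when every
group element acting trivially on $L$ acts trivially on $K$.

Compact groups were treated by Aiello \cite{Aie26}. Write $G^\circ$ for the
identity component of a compact group $G$. His structure theorem
\cite[Theorem~2.5]{Aie26} states that, for all finite-dimensional real
representations $L$ and $K$, the space of piecewise linear equivariant maps
splits as
\[
\Hompl(L,K)\cong
\Hompl\bigl(L^{G^\circ},K^{G^\circ}\bigr)\oplus
\Hom\bigl((L^{G^\circ})^\perp,(K^{G^\circ})^\perp\bigr),
\]
where the second summand consists of linear maps.

The proof in \cite{Aie26}, which is the only one we know of, has two stages.
The first settles the case $L^{G^\circ}=0$. One finds a face of codimension
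one across which the affine formula changes, shows that $G$ permutes the
hyperplanes containing such faces, and obtains a fixed vector by means of
the dual representation and a character of $G^\circ$. The second stage
applies this case to two components of the map on each slice
$v+(L^{G^\circ})^\perp$. One component is handled by a decomposition into
irreducibles and Schur's lemma. For the other, a further argument based on
quadratic growth shows that the linear part is the same on all slices.

The purpose of this article is to prove the full theorem by a single direct
argument. We show that every piecewise linear equivariant map $F$ satisfies
\[
F(x+w)-F(x)=F(w)-F(0),
\qquad x\in L,\quad w\in (L^{G^\circ})^\perp,
\]
and read off the splitting from this identity. There is no need to find a
face where the formula changes, to compare slices, or to decompose
representations into irreducibles. The case $L^{G^\circ}=0$ becomes a
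corollary.

Our starting point is taken from \cite{Aie26}: the non-affine locus of $F$
is invariant and lies in finitely many hyperplanes, while a finite orbit of
a connected group is a single point. We combine this with the classical
general position principle that most lines in a given direction miss a
subspace of codimension two. If one of the hyperplanes is not parallel to
$w$, then rotating the whole family shows that it meets the non-affine locus
only in codimension at least two. Hence $F$ is affine along most lines in
the direction $w$. The increment $F(x+w)-F(x)$ can then take only finitely
many values and, being continuous in $x$, it is constant.

\section{Preliminaries and notation}\label{sec1}

The two subsections below fix our conventions, which agree with those of
\cite{Aie26}, and collect the elementary facts used in the proof.

\subsection{Group representations}

Let $G$ be a compact group with identity component $G^\circ$. By a
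representation we mean a finite-dimensional real vector space $L$ with a
continuous linear action $(g,x)\mapsto gx$ of $G$ and a $G$-invariant inner
product. Such an inner product always exists, by compactness. A map
$F\colon L\to K$ between representations is equivariant if $F(gx)=gF(x)$ for
all $g\in G$ and $x\in L$. The linear equivariant maps form the space
$\Hom(L,K)$. As $G$ acts orthogonally, the adjoint of a linear equivariant
map is equivariant.

The subspace $L^{G^\circ}$ of vectors fixed by $G^\circ$ is $G$-invariant,
because $G^\circ$ is normal in $G$. Its orthogonal complement is therefore
invariant too, and the orthogonal projections onto these two subspaces are
equivariant.

\subsection{Piecewise linear maps}\label{sec:pl}

A map $F\colon L\to K$ is piecewise linear if
$L=C_1\cup\dots\cup C_m$, where each $C_i$ is a finite intersection of
closed affine half-spaces, and
\begin{equation}\label{eq:pieces}
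F(x)=M_ix+b_i\qquad\text{for } x\in C_i,
\end{equation}
with $M_i\colon L\to K$ linear and $b_i\in K$. Such a map is continuous,
since the $C_i$ form a finite closed cover. It stays piecewise linear if we
restrict it to a subspace, compose it with a linear map, or add a linear map
to it. The piecewise linear equivariant maps form the vector space
$\Hompl(L,K)$.

We call a subset of $L$ \emph{thin} if it lies in a finite union of proper
affine subspaces or, equivalently, of affine hyperplanes. The complement of
a thin set is dense.

The \emph{non-affine locus} $N(F)$ is the set of points of $L$ having no
neighbourhood on which $F$ is affine. We need two of its properties.
\begin{enumerate}
\item[(a)] $N(F)$ is thin. Indeed, take the boundary hyperplanes of all the
half-spaces defining $C_1,\dots,C_m$. A point lying on none of them is
interior to any $C_i$ that contains it.
\item[(b)] If $F$ is equivariant, then $N(F)$ is $G$-invariant. Indeed, if
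$F$ is affine on an open set $O$, then $F=g\circ F\circ g^{-1}$ is affine on
$gO$.
\end{enumerate}

\section{Main results}\label{sec2}

The first stage of the proof in \cite{Aie26} gives that a piecewise linear
equivariant map is affine on each slice $v+(L^{G^\circ})^\perp$. The
following example shows that this property alone does not imply the
splitting, and suggests what to look at instead.

\begin{example}
Let $S^1$ act by rotations on $K=\mathbb C$ and on the second summand of
$L=\R\oplus\mathbb C$. The polynomial map $F(t,z)=tz$ is equivariant and is
linear in $z$ for each $t$, but it is not the sum of a function of $t$ and a
function of $z$. For a fixed $w\neq0$, its increment $F(t,z+w)-F(t,z)=tw$
takes infinitely many values. We will see that this cannot happen for a
piecewise linear equivariant map.
\end{example}

\smallskip
\noindent
\textbf{Notations.}
For representations $L$ and $K$ of the compact group $G$ we put
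\[
V:=L^{G^\circ},\qquad W:=V^\perp,\qquad U:=K^{G^\circ},\qquad Z:=U^\perp,
\]
and we write $P_V$, $P_W$, $P_U$, $P_Z$ for the orthogonal projections.

\smallskip
The first lemma says that most lines in a direction $w\in W$ avoid a given
invariant thin set.

\begin{lemma}\label{lem:thin}
If $N\subseteq L$ is thin and $G^\circ$-invariant, then $N+\R w$ is thin for
every $w\in W$.
\end{lemma}

\begin{proof}
Cover $N$ by affine hyperplanes $H_1,\dots,H_k$ with unit normal vectors
$n_1,\dots,n_k$. It suffices to show that each set $(N\cap H_j)+\R w$ is
thin.

If $n_j\in V$, then $w\perp n_j$, and this set lies in $H_j$.

If $n_j\notin V$, then the orbit $G^\circ n_j$ is connected and has more
than one point, so it is infinite. Choose $h\in G^\circ$ with
$hn_j\notin\{\pm n_1,\dots,\pm n_k\}$. Then none of the hyperplanes
$h^{-1}H_i$ is parallel to $H_j$, so each $H_j\cap h^{-1}H_i$ has
codimension two. These hyperplanes cover $h^{-1}N=N$, and therefore
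\[
(N\cap H_j)+\R w\ \subseteq\
\bigcup_{i=1}^k\bigl((H_j\cap h^{-1}H_i)+\R w\bigr),
\]
which is a finite union of proper affine subspaces.
\end{proof}

We deduce the identity announced in the introduction.

\begin{lemma}\label{lem:increment}
Let $F\in\Hompl(L,K)$ and $w\in W$. Then $F(x+w)-F(x)$ does not depend on
$x\in L$.
\end{lemma}

\begin{proof}
Write $F$ as in \eqref{eq:pieces}, and suppose first that
$x\notin N(F)+\R w$. No point $x+tw$ lies in $N(F)$, so the map
$t\mapsto F(x+tw)$ is locally affine, and hence affine, on $\R$. Some $C_i$
contains $x+tw$ for two different values of $t$, so the slope of this map is
$M_iw$. Thus
\begin{equation}\label{eq:finite}
F(x+w)-F(x)\in\{M_1w,\dots,M_mw\}.
\end{equation}
The points $x$ just considered are dense in $L$, by (a), (b) and
Lemma~\ref{lem:thin}. By continuity, \eqref{eq:finite} holds for every
$x\in L$. Finally, a continuous map from $L$ to a finite subset of $K$ is
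constant.
\end{proof}

The structure theorem now follows by linear algebra.

\begin{theorem}[{Aiello, \cite[Theorem~2.5]{Aie26}}]\label{thm:structure}
For all representations $L$ and $K$ of a compact group $G$, the formula
$\Theta(F):=(P_U\circ F|_V,\ P_Z\circ F|_W)$ defines an isomorphism of
vector spaces
\[
\Theta\colon\Hompl(L,K)\longrightarrow\Hompl(V,U)\oplus\Hom(W,Z).
\]
Its inverse sends $(\psi,A)$ to $\psi\circ P_V+A\circ P_W$.
\end{theorem}

\begin{proof}
Let $F\in\Hompl(L,K)$. Put $\psi:=F|_V$ and $A(w):=F(w)-F(0)$ for $w\in W$.
Both maps are equivariant, as $F(0)$ is fixed by $G$. By
Lemma~\ref{lem:increment},
\begin{equation}\label{eq:translation}
F(x+w)=F(x)+A(w),\qquad x\in L,\quad w\in W.
\end{equation}
Taking $x\in W$ in \eqref{eq:translation} shows that the continuous map $A$
is additive, hence linear. Taking $x\in V$ gives
\begin{equation}\label{eq:splitting}
F=\psi\circ P_V+A\circ P_W.
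\end{equation}

An equivariant map sends $G^\circ$-fixed vectors to $G^\circ$-fixed vectors.
For $\psi$ this says that $\psi(V)\subseteq U$, and in particular
$F(0)\in U$. For the adjoint $A^*\colon K\to W$ it says that
$A^*(U)\subseteq W\cap V=0$, that is, $A(W)\subseteq Z$. Consequently
\[
\Theta(F)=(\psi,A)\in\Hompl(V,U)\oplus\Hom(W,Z).
\]
So $\Theta$ is well defined. It is clearly linear, and it is injective by
\eqref{eq:splitting}. It is also surjective: for any pair $(\psi,A)$ in the
direct sum, the map $\psi\circ P_V+A\circ P_W$ is piecewise linear and
equivariant, and $\Theta$ sends it to $(\psi,A)$ because $P_Z\psi(0)=0$.
\end{proof}

\begin{remark}
The same argument gives \eqref{eq:translation} for an arbitrary group $G$
acting linearly on finite-dimensional real spaces $L$ and $K$, with no
topology on $G$ and no invariant inner product. In this setting, let $W$ be
the intersection of all linear hyperplanes of $L$ that have a finite
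$G$-orbit, with $W=L$ if there are none. If $w\in W$ is not parallel to
$H_j$, then the direction of $H_j$ has an infinite orbit, so there is
$h\in G$ such that $hH_j$ is parallel to none of $H_1,\dots,H_k$. This is
all that the proof of Lemma~\ref{lem:thin} needs, for a $G$-invariant set
$N$, and the proof of Lemma~\ref{lem:increment} is unchanged. For instance,
when $n\geq2$, every $\operatorname{SL}_n(\R)$-equivariant piecewise linear
map defined on $\R^n$ is affine.
\end{remark}

Returning to compact groups, we recover the special case on which the
original proof rests, together with its consequence for irreducible
representations \cite[Lemma~2.4 and Corollary~2.7(2)]{Aie26}.

\begin{corollary}
Suppose that $L^{G^\circ}=0$. Then $\Hompl(L,K)$ consists of the maps
$x\mapsto Ax+b$ with $A\in\Hom(L,K)$ and $b\in K$ fixed by $G$.

In particular, let $L$ and $K$ be irreducible, with $G^\circ$ acting
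non-trivially on $L$. Then $\Hompl(L,K)\neq0$ if and only if $K$ is
isomorphic to $L$ or to the trivial representation $\R$.
\end{corollary}

\begin{proof}
Here $V=0$ and $W=L$, so \eqref{eq:splitting} reads $F(x)=F(0)+Ax$.
Conversely, all maps of the stated form are piecewise linear and
equivariant.

In the second statement, $L^{G^\circ}$ is a proper invariant subspace of
$L$, hence zero. By Schur's lemma, a non-zero $A$ exists exactly when
$L\cong K$. Since $K$ is irreducible, a non-zero $b$ exists exactly when $K$
is the trivial representation $\R$.
\end{proof}

\begin{thebibliography}{PDLS24}

\bibitem[Aie26]{Aie26}
Valeriano Aiello,
\emph{Piecewise linear equivariant maps for compact groups},
preprint arXiv:2608.21645 (2026).

\bibitem[GTW25]{GTW25}
Joel Gibson, Daniel Tubbenhauer, and Geordie Williamson,
\emph{Equivariant neural networks and piecewise linear representation
theory},
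Contemp. Math. \textbf{829} (2025), 157--192; arXiv:2408.00949.

\bibitem[PDLS24]{PDLS24}
Marco Pacini, Xiaowen Dong, Bruno Lepri, and Gabriele Santin,
\emph{A characterization theorem for equivariant networks with point-wise
activations},
International Conference on Learning Representations, 2024;
arXiv:2401.09235.

\end{thebibliography}

\end{document}
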